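# Local Linear Rates of Primal–Dual Splitting Methods at Degenerate Solutions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liang, Fadili and Peyré described the local rate of Primal–Dual (PD) splitting by the spectrum of a matrix, assuming that the limit of the iterates is non-degenerate. This assumption can fail, and their formula with it, on an open set of data and starting points. We treat degenerate limits, for twice differentiable smooth terms and for regularizers including polyhedral functions, the $\ell_{1,2}$-norm, total variation and the nuclear norm. Every rate in $]0,1[$ is either the modulus of an eigenvalue of their matrix or a real cone eigenvalue. For these regularizers, under a step-size condition, the existence of one non-degenerate saddle point gives an explicit bound below $1$ on the rate of every linearly convergent sequence. With polyhedral regularizers and quadratic smooth terms, every convergent sequence obeys this bound, and we determine the exact worst-case rate near solutions that satisfy a linear independence condition.**

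## I. Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n}R(x)+F(x)+(J\,\square\,G)(Lx),\tag{1}$$
where $\square$ is the infimal convolution and $L:\mathbb R^n\to\mathbb R^m$ is linear. All four functions are proper, lower semi-continuous (lsc) and convex. The gradients $\nabla F$ and $\nabla G^*$ are Lipschitz with constants $1/\beta_F$ and $1/\beta_G$, where $\beta_F,\beta_G\in\,]0,\infty]$. We assume that
$$\min_x\max_v\ R(x)+F(x)+\langle Lx,v\rangle-J^*(v)-G^*(v)\tag{2}$$
has a non-empty set $\mathcal X\times\mathcal V$ of saddle points. The PD method [3], [4], [5] is the iteration $z_{k+1}=\mathcal F(z_k)$, $z_k=(x_k,v_k)$, given by
$$\begin{aligned}x_{k+1}&=\mathrm{prox}_{\tau R}\big(x_k-\tau L^*v_k-\tau\nabla F(x_k)\big),\\ v_{k+1}&=\mathrm{prox}_{\sigma J^*}\big(v_k+\sigma L((1+\theta)x_{k+1}-\theta x_k)-\sigma\nabla G^*(v_k)\big),\end{aligned}\tag{3}$$
with $\tau,\sigma>0$. Its fixed points are the saddle points. A saddle point $z^\star=(x^\star,v^\star)$ is *non-degenerate* if
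$$u^\star:=-L^*v^\star-\nabla F(x^\star)\in\operatorname{ri}\partial R(x^\star),\qquad w^\star:=Lx^\star-\nabla G^*(v^\star)\in\operatorname{ri}\partial J^*(v^\star).\tag{4}$$
The iterates converge from every starting point when
$$\theta=1,\qquad 2\min\{\beta_F,\beta_G\}\min\{\tfrac1\tau,\tfrac1\sigma\}\big(1-\sqrt{\tau\sigma}\|L\|\big)>1.\tag{5}$$

Suppose that $R,J^*$ are partly smooth [6] and that the *limit* satisfies (4). Liang, Fadili and Peyré [1], [2] showed that (3) then linearizes, with a convergent matrix $\boldsymbol M$. Their main result [1, Theorem III.1] states the rate $\rho(\boldsymbol M-\boldsymbol M^\infty)$ for a projection of the error, and for the full error when $R,J^*$ are locally polyhedral. When the saddle point is not unique, however, (4) depends on where the algorithm ends up. It can fail robustly even though non-degenerate saddle points exist (Example IV.1).

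**Related work.** Linear convergence is known under metric subregularity, and hence for piecewise linear-quadratic problems, with rates expressed through an error-bound constant; see for instance [7]. Ding, Lu and Yang [8] derive subregularity at strictly complementary solutions of conic and composite programs. Jiang [9] proves a sharp spectral rate for semidefinite programs whose limit is strictly complementary.

For degenerate limits, [10] confines the iterates to a range of strata, while [11], [12] prove identification of a larger set and rates in terms of local error-bound constants. For linear programs, [13] obtains finite identification and a rate given by a singular value; that setting has neither quadratic terms nor curvature. Kang and Yang [14] study the slow dynamics of ADMM for semidefinite programs, assuming as we do that one strictly complementary solution exists.

**Contributions.** We obtain spectral rates at degenerate limits in the presence of smooth terms and curved manifolds.

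- Theorem III.1 shows, for the class of functions defined in Section II, that degeneracy adds only *real cone eigenvalues* to the possible linear rates. Under a complementarity condition much weaker than (4), these stay away from $1$.
- Theorem III.2 bounds them, under a closedness condition, by ordinary eigenvalues of matrices attached to faces of a cone. For polyhedral regularizers and quadratic smooth terms, the resulting rate is the exact worst case near *simple* saddle points.
- Corollary III.3 applies these results to compressed sensing and denoising.

## II. Partly Smooth Functions beyond Non-degeneracy

We write $N_C$ and $\mathcal T_C$ for the normal and tangent cones of a convex set $C$, $K^\circ$ for the polar of a cone $K$, and $P_E$ for the orthogonal projector onto a subspace $E$. Set $T^R_x=\operatorname{par}(\partial R(x))^\perp$, where $\operatorname{par}$ denotes the parallel subspace.

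**Definition II.1.** Let $R$ be proper, lsc and convex, $u\in\partial R(x)$ and $K=N_{\partial R(x)}(u)$. We call $R$ *cone-smooth at $x$ for $u$* if, for each $\gamma>0$, there is a symmetric matrix $H\succeq0$ such that
$$\mathrm{prox}_{\gamma R}(x+\gamma u+d)=x+\Pi(d)+o(\|d\|),\qquad \Pi(d)=\operatorname*{argmin}_{y\in K}\ \|y-d\|^2+\gamma\langle Hy,y\rangle .$$

This is the familiar second-order model consisting of a quadratic form on the critical cone. The largest subspace contained in $K$ is $T^R_x$, and $K=T^R_x$ exactly when $u\in\operatorname{ri}\partial R(x)$.

Call a function *standard* if it is a separable sum of polyhedral functions, nuclear norms and indicators of spectral-norm balls, each possibly scaled, translated and tilted by a linear term. This class is closed under conjugation. It contains the $\ell_1$, $\ell_\infty$ and $\ell_{1,2}$-norms, since the Euclidean norm is the nuclear norm of a column. Isotropic and anisotropic total variation (TV) are covered by taking $L$ to be the discrete gradient.

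**Lemma II.2.** *Let $u\in\partial R(x)$.*

1) *If $R$ is partly smooth at $x$ relative to a $C^2$-manifold and $u\in\operatorname{ri}\partial R(x)$, then $R$ is cone-smooth at $x$ for $u$.*
2) *If $R$ is locally polyhedral around $x$, it is cone-smooth with $H=0$, and the remainder vanishes for small $d$.*
3) *If $R$ is standard, it is cone-smooth at $x$ for $u$. Moreover:*
   - *(a) $K\cap\ker H=\mathcal T_{\partial R^*(u)}(x)$;*
   - *(b) $u\in\operatorname{ri}\partial R(x)$ if and only if $x\in\operatorname{ri}\partial R^*(u)$;*
   - *(c) if also $u\in\operatorname{ri}\partial R(\hat x)$ for some $\hat x$, then $\hat x-x\in\operatorname{ri}K$.*

All proofs are in the Appendix. From now on $z^\star$ is a saddle point such that:

**(A)** $R$ is cone-smooth at $x^\star$ for $u^\star$, $J^*$ is cone-smooth at $v^\star$ for $w^\star$, and the Hessians $A=\nabla^2F(x^\star)$ and $B=\nabla^2G^*(v^\star)$ exist.

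Let $(K_R,H_R)$ and $(K_J,H_J)$ be the corresponding data for $\gamma=\tau$ and $\gamma=\sigma$. Put $K=K_R\times K_J$ and $T=K\cap(-K)$. Subscripts $R,J$ denote the two blocks of a vector or of a product set. Define
$$\boldsymbol C=\begin{bmatrix}\frac1\tau\mathrm{Id}+H_R&0\\-(1+\theta)L&\frac1\sigma\mathrm{Id}+H_J\end{bmatrix},\qquad \boldsymbol D=\begin{bmatrix}\frac1\tau\mathrm{Id}-A&-L^*\\-\theta L&\frac1\sigma\mathrm{Id}-B\end{bmatrix},$$
$$\boldsymbol S=\boldsymbol C-\boldsymbol D=\begin{bmatrix}A+H_R&L^*\\-L&B+H_J\end{bmatrix}.$$
Substituting Definition II.1 into (3) gives
$$\mathcal F(z^\star+e)=z^\star+\mathcal F'(e)+o(\|e\|),\qquad \boldsymbol De-\boldsymbol C\mathcal F'(e)\in N_K(\mathcal F'(e)).\tag{6}$$
The inclusion determines the Lipschitz, positively homogeneous map $\mathcal F'$. Its fixed points form the cone $\mathcal Z=\{g\in K:-\boldsymbol Sg\in N_K(g)\}$.

We replace (4) by the following condition.

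**(SC)** There is $\hat h\in\mathcal Z$ in the relative interior of the face $\Phi=K\cap(\boldsymbol S\hat h)^\perp$.

**Lemma II.3.** *Condition (SC) holds if $z^\star$ satisfies (4). For standard $R$ and $J$, it holds as soon as some saddle point satisfies (4).*

## III. Local Convergence of PD

Call a subspace $E=E_R\times E_J$ *admissible* if $T\subseteq E\subseteq\operatorname{span}K$. Replacing $K$ by $E$ in (6) defines a matrix $\boldsymbol M_E$:
$$\boldsymbol M_Ee\in E,\qquad \boldsymbol De-\boldsymbol C\boldsymbol M_Ee\perp E .$$
We use the step-size condition
$$\theta>0,\quad\tau<2\beta_F,\quad\sigma<2\beta_G,\quad(1+2\theta)\tau\sigma\|L\|^2<\Big(2-\frac\tau{\beta_F}\Big)\Big(2-\frac\sigma{\beta_G}\Big).\tag{7}$$
For $\theta\in\,]0,1]$, it follows from the inequality in (5). Under (7), the limit $\boldsymbol M_E^\infty=\lim_k\boldsymbol M_E^k$ exists by Lemma A.1, so that
$$\rho_E:=\rho(\boldsymbol M_E-\boldsymbol M_E^\infty)<1.$$
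In the setting of [1], the matrix $\boldsymbol M$ of [2, (3.9)] agrees with $\boldsymbol M_T$ on $T$ and is the identity on $T^\perp$. Thus $\rho_T$ is the rate of [1].

A number $\lambda\in\,]0,1[$ is a *cone eigenvalue* if
$$(\boldsymbol D-\lambda\boldsymbol C)h\in K^\circ\quad\text{for some }h\in K\setminus\{0\}.\tag{8}$$
No complementarity is imposed in (8). Let $r$ be the supremum of the cone eigenvalues, or $0$ if there are none. The *rate* of a convergent sequence is
$$\varrho=\limsup_k\|z_k-\lim_j z_j\|^{1/k}.$$

**Theorem III.1 (Rate at an arbitrary limit).** *Suppose that a sequence generated by (3) converges to $z^\star$ and that (A) holds. Let $E$ be any admissible subspace, for instance $E=T$.*

1) *If $0<\varrho<1$, then $\varrho$ is a cone eigenvalue or the modulus of an eigenvalue of $\boldsymbol M_E$.*
2) *If (7) and (SC) hold, then $r<1$, and either $\varrho=1$ or*
$$\|z_k-z^\star\|=O(\rho^k)\quad\text{for every }\rho>\max\{\rho_E,r\}.\tag{9}$$
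3) *Under (7) and (SC), the estimate (9) holds in each of the following cases:*
   - *(a) $R,J^*$ are locally polyhedral around $x^\star,v^\star$, and $F,G^*$ are quadratic (possibly zero);*
   - *(b) (5) holds and $\mathcal Z\subseteq\mathcal T_{\mathcal X\times\mathcal V}(z^\star)$.*

Under (4) we have $K=T$. Cone eigenvalues are then eigenvalues of $\boldsymbol M_T$, so $r\le\rho_T$ and (9) has the threshold of [1].

The inclusion in 3)(b) follows from the error bound $\operatorname{dist}(z,\mathcal X\times\mathcal V)=O(\|z-\mathcal F(z)\|)$ near $z^\star$. Linear convergence under conditions of this kind is classical; our contribution there is the rate. The alternative $\varrho=1$ cannot be removed from 2), even under (4); see Example IV.3.

We next compare $r$ with ordinary eigenvalues. Assume (SC) and let $\hat E=\operatorname{span}\Phi$. Call a face $\Psi=\Psi_R\times\Psi_J$ of $K$ *comparable* if each factor contains, or is contained in, the corresponding factor of $\Phi$.

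A number $\lambda\in\,]0,1[$ is a *signed eigenvalue* if, for some comparable face $\Psi$, it is an eigenvalue of $\boldsymbol M_{\operatorname{span}\Psi}$ with an eigenvector $h$ satisfying
$$h\in K+\hat E,\qquad \nu:=(\boldsymbol D-\lambda\boldsymbol C)h\in K^\circ+\hat E^\perp.\tag{10}$$
The eigenvector property means that $h\in\operatorname{span}\Psi$ and $\nu\perp\Psi$. If $K$ is polyhedral, there are finitely many signed eigenvalues.

Write $\Psi'=K^\circ\cap\Psi^\perp$. When $K$ is polyhedral, we call $z^\star$ *simple* if each comparable face $\Psi$ admits $g\in\mathcal Z$ with
$$g\in\operatorname{ri}(\Psi\cap\Phi),\qquad-\boldsymbol Sg\in\operatorname{ri}(\Psi'\cap\Phi').\tag{11}$$
Consider $\ell_1$-norms and box constraints with quadratic $F,G^*$. Then (11) holds if each degenerate coordinate can be made non-degenerate by a small move within $\mathcal X\times\mathcal V$ that keeps the others degenerate. This is linear independence of the constraints of the solution polyhedron that are active at $z^\star$. Under (SC), it is automatic when there is only one degenerate coordinate.

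**Theorem III.2 (Spectral formula and optimality).** *Assume (A), (7) and (SC).*

1) *Suppose that the two cones in (10) are closed. If signed eigenvalues exist, there is a largest one, $\hat r<1$; otherwise set $\hat r=0$. Then $r\le\hat r$. Hence every PD sequence converging to $z^\star$ has $\varrho=1$ or*
$$\varrho\le\hat\rho:=\max\{\rho_{\hat E},\hat r\}<1.\tag{12}$$
2) *Suppose that $R,J$ are polyhedral, $F,G^*$ are quadratic, and some saddle point satisfies (4). Then (12) holds for every convergent PD sequence whose limit is close enough to $z^\star$. If $z^\star$ is simple, every neighbourhood of $z^\star$ contains the limit of a PD sequence with $\varrho=\hat\rho$.*

The closedness assumption holds whenever $K$ is polyhedral, which includes the $\ell_{1,2}$-norm and isotropic TV. It also holds for all standard $R,J$ if $\mathcal X$ is a singleton and a non-degenerate saddle point exists. Indeed, the proof of Lemma II.3 then gives $\hat h_R=0$, so $\Phi=T^R_{x^\star}\times K_J$.

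In the setting of 2), only finitely many cones $K$ occur. If all saddle points are simple, the worst rate among *all* convergent PD sequences is therefore exactly the largest of finitely many numbers $\hat\rho$.

**Corollary III.3.** *Let $R,J$ be standard, $F,G^*$ twice differentiable, and assume (5). Let $z^\star$ be the limit of a PD sequence. Then (9) and (12) hold in each of the following cases.*

1) *$F,G^*$ are quadratic and $z^\star$ satisfies (4).*
2) *$G^*=0$, $\mathcal X=\{x^\star\}$, some saddle point satisfies (4), and*
$$\{d\in T^R_{x^\star}:\ Ad=0,\ Ld\in T^J_{Lx^\star}\}=\{0\}.\tag{13}$$
3) *$G^*=0$, $R,J$ are finite-valued, $F=\frac12\|\cdot-b\|^2$, and $b$ lies outside a Lebesgue null set that depends only on $R,J,L$.*

For compressed sensing, $\min R(x)$ subject to $Lx=b$, case 2) asks for a unique solution, a non-degenerate dual certificate, and injectivity of $L$ on $T^R_{x^\star}$. The algorithm need not converge to that certificate. Case 3) covers isotropic TV denoising of almost every image, from every starting point.

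## IV. Examples

In the following examples $\tau=\sigma=\theta=1$, and (5) holds.

**Example IV.1 (Degeneracy changes the rate).** Take $n=m=1$, $R=J=|\cdot|$, $F=\frac12(\cdot-b)^2$, $G^*=0$, $L=\ell\in\,]0,\frac12[$ and $|b-1|<\ell$. Then $\mathcal X=\{0\}$ and $\mathcal V=[v^\star,1]$, where $v^\star=(b-1)/\ell$. Every interior point of $\mathcal V$ gives a non-degenerate saddle point.

At $z^\star=(0,v^\star)$ we have $K=\mathbb R_+\times\mathbb R$, and small errors $(x,v)$ evolve by
$$x^+=\max\{-\ell v,0\},\qquad v^+=v+\ell(2x^+-x).$$
Here $\rho_T=0$, as it is at every non-degenerate saddle point. On $\{v<0\}$, however, the map is linear with eigenvalues
$$\lambda_\pm=\tfrac12\big(1-2\ell^2\pm\sqrt{1+4\ell^4}\big),\qquad|\lambda_-|<\lambda_+<1 .$$
The eigenvector for $\lambda_+$ is $(\ell,-\lambda_+)$. All small errors in a narrow open cone around it remain in $\{v<0\}$ and tend to zero at rate
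$$\varrho=r=\hat\rho=\lambda_+=1-\ell^2+O(\ell^4).$$
So the limit violates (4) on an open set of pairs $(b,z_0)$. The formula of [1] would give $0$, whereas the true rate can be arbitrarily close to $1$.

**Example IV.2 (The role of (SC)).** In Example IV.1, take $b=1$ and $G^*(v)=v^2/2$. The only saddle point is $(0,0)$, and (SC) fails. Small errors obey
$$x^+=\max\{-\ell v,0\},\qquad v^+=\ell(2x^+-x).$$
Since $(0,-t)\mapsto(\ell t,2\ell^2t)\mapsto(0,-\ell^2t)$ for $t>0$, the support never settles and $\varrho=\ell$.

The matrix $\boldsymbol M_T$ is nilpotent, and $\boldsymbol M_{\mathbb R^2}$ has eigenvalues $\mu_\pm=-\ell^2\pm\ell\sqrt{1+\ell^2}$. Thus $\varrho$ is not the modulus of an eigenvalue of either matrix, and it exceeds both $\rho_T$ and $\mu_+$. The cone eigenvalues form the interval $[\mu_+,1[$. This interval contains $\varrho$, in agreement with Theorem III.1, but $r=1$.

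**Example IV.3 (The case $\varrho=1$).** Let $F=G^*=J^*=0$ and $L=0$. On the closed disc of radius $\frac14$ in $\mathbb R^2$, set
$$R(a,c)=\tfrac12(c-a^4)^2+\tfrac14a^4,$$
with $R=+\infty$ outside. The Hessian has last diagonal entry $1$ and determinant $3a^2(1-4(c-a^4))\ge0$, so $R$ is convex. It is smooth near its unique minimizer $0$, so (4) holds.

Starting from $(a_0,0)$ with $0<a_0<\frac14$, the iterates stay in the open disc, tend to $0$, and satisfy
$$a_k=a_{k+1}+(1+o(1))a_{k+1}^3,\qquad 2c_{k+1}=c_k+a_{k+1}^4 .$$
Hence $a_k\sim(2k)^{-1/2}$ and $c_k\ge a_k^4/2$ for $k\geq1$. On the primal space, $\boldsymbol M=\operatorname{diag}(1,\frac12)$. Therefore $\|(\mathrm{Id}-\boldsymbol M^\infty)(z_k-z^\star)\|=c_k$ does not decay linearly. In particular, the projected estimate in [1, Theorem III.1(1)] needs an additional hypothesis.

## Appendix: Proofs

Part 1) of Theorem III.1 is modelled on the Perron and Krein–Rutman type theorems for asymptotically *linear* recursions; see Obaya and Pituk [15]. Here the limiting map is non-linear and $K$ need not be pointed. The weights in Lemma A.2 are in the spirit of Patterson [16]. The proof of Theorem III.2 adapts to a non-symmetric pencil the link between copositivity and eigenvectors of principal submatrices [17].

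### A. Proof of Lemma II.2

1) By the identification theorem [18, Theorem 5.3], points converging to $x$ that have subgradients converging to $u$ eventually lie on the active manifold. For small $d$, the proximal point is therefore a critical point of the proximal objective restricted to that manifold.

Let $H$ be the Riemannian Hessian of $R-\langle u,\cdot\rangle$ at its minimizer $x$. Then $H\succeq0$, and the implicit function theorem gives the derivative $(\mathrm{Id}+\gamma H)^{-1}P_{T^R_x}$. This is also the linearization used in [2].

2) For small $y$, the function $R(x+y)-R(x)$ is the support function of the polyhedron $\partial R(x)$. Near $(x,u)$, the graph of $\partial R$ therefore coincides with $(x,u)+\operatorname{gph}N_K$, which gives $\Pi=\mathrm{proj}_K$ with no remainder.

3) It suffices to treat the three basic types of functions.

*Cone-smoothness.* For the nuclear norm, work in singular bases of $x+\gamma u$. Let $s_i$ be its singular values and $f(t)=\max\{t-\gamma,0\}$. The directional derivative of singular value thresholding [19], [20, Section 4] acts as follows. It projects the symmetric part of the block $\{s_i=s_j=\gamma\}$ onto the positive semidefinite cone. It multiplies the other symmetric entries, the skew entries and the remaining rectangular entries by
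$$\frac{f(s_i)-f(s_j)}{s_i-s_j},\qquad\frac{f(s_i)+f(s_j)}{s_i+s_j},\qquad\frac{f(s_i)}{s_i},$$
respectively. The first quotient means $f'(s_i)$ when $s_i=s_j$; in the others, $0/0=0$.

These multipliers $\omega$ lie in $[0,1]$ and are positive exactly on $T^R_x$. The cone $K$ is the sum of $T^R_x$ and the semidefinite block. So Definition II.1 holds with $H$ multiplying by $(\omega^{-1}-1)/\gamma$ on $T^R_x$ and vanishing on its orthogonal complement. The remainder is $o(\|d\|)$ because the proximal map is Lipschitz.

For the spectral ball, Moreau's identity replaces $\omega$ by $1-\omega$ and the positive semidefinite cone by the negative one. The multiplier $1-\omega$ vanishes exactly on the symmetric entries with $s_i>\gamma$ and $s_j\ge\gamma$. This again yields the required normal cone.

*(a)* We have $\Pi(d)=d$ exactly when $d\in K\cap\ker H$. By Moreau's identity, $\mathrm{Id}-\Pi$ is the corresponding map for $R^*$, which is also cone-smooth. Its zero set is $N_{\partial R^*(u)}(x)^\circ=\mathcal T_{\partial R^*(u)}(x)$.

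*(b)* For polyhedral functions, this is the duality between the faces of the two epigraphs. For the matrix functions, both conditions say that the rank of the argument of the nuclear norm equals the number of unit singular values of its subgradient.

*(c)* The face of $\partial R(x)$ exposed by $\hat x-x$ is $\partial R(x)\cap\partial R(\hat x)$. This is also a face of $\partial R(\hat x)$ containing the relative interior point $u$, so it equals $\partial R(\hat x)$. For a polyhedron, a vector exposing the face with $u$ in its relative interior belongs to the relative interior of the normal cone at $u$. This proves the polyhedral case.

For the nuclear norm, choose bases in which $u=\operatorname{diag}(I_s,W)$ with $\|W\|<1$, $\hat x=\operatorname{diag}(\hat X,0)$ with $\hat X\succ0$ of size $s$, and $x=\operatorname{diag}(X,0)$ with $X\succ0$ of size $p\le s$. A matrix lies in $K$ exactly when deleting its first $p$ rows and columns leaves $\operatorname{diag}(Y,0)$, with $Y\succeq0$ of size $s-p$. For $\hat x-x$, the block $Y$ is a principal submatrix of $\hat X$, so $Y\succ0$.

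For the ball, choose bases in which $u=\operatorname{diag}(X,0)$ with $X\succ0$ of size $p$, $\hat x=\operatorname{diag}(I_p,\hat W)$ and $x=\operatorname{diag}(I_s,W)$, where $\|W\|,\|\hat W\|<1$. A matrix lies in $K$ exactly when its leading $s\times s$ block has symmetric part $\operatorname{diag}(0_p,Y)$ with $Y\preceq0$. For $\hat x-x$ we have $Y\prec0$. ∎

### B. Fixed points and proof of Lemma II.3

**Lemma A.1.**

1) *For $g\in\mathcal Z$, the vectors $Ag_R$, $H_Rg_R$, $Bg_J$, $H_Jg_J$ vanish, and*
$$\boldsymbol S^*g=-\boldsymbol Sg\in K^\circ,\qquad\langle\boldsymbol Cg,g\rangle=\|g_R\|^2/\tau+\|g_J\|^2/\sigma .\tag{14}$$
*The same holds for fixed vectors of $\boldsymbol M_E$, with $K$ replaced by $E$.*

2) *Under (SC), if $h\in K$ and $-\boldsymbol Sh\in K^\circ$, then $h\in\Phi$, $\boldsymbol Sh\perp\Phi$ and $h\in\mathcal Z$.*

3) *Under (7), each eigenvalue of $\boldsymbol M_E$ either has modulus less than $1$, or equals $1$ and is semisimple.*

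*Proof.* 1) Complementarity in the two blocks reads
$$\langle(A+H_R)g_R,g_R\rangle=-\langle Lg_R,g_J\rangle=-\langle(B+H_J)g_J,g_J\rangle .$$
The first term is non-negative and the last is non-positive, so all three vanish. The assertions follow.

2) By (14), $\langle h,-\boldsymbol S\hat h\rangle+\langle-\boldsymbol Sh,\hat h\rangle=0$. Both terms are non-positive, so both vanish. The first gives $h\in\Phi$. Since $\hat h\in\operatorname{ri}\Phi$, the second gives $\boldsymbol Sh\perp\Phi$. Hence $h\in\mathcal Z$.

3) Let $(x,v)$ be a complex eigenvector for $\mu\ne0$, and put $\zeta=v^*Lx$. Pair the two rows of $P_E(\mu\boldsymbol C-\boldsymbol D)(x,v)=0$ with $x$ and $v$:
$$(c_1\mu-d_1)\|x\|^2=-\tau\bar\zeta,\qquad(c_2\mu-d_2)\|v\|^2=\sigma((1+\theta)\mu-\theta)\zeta .$$
Here $c_1,c_2\ge1$, $d_1\in[1-\tau/\beta_F,1]$ and $d_2\in[1-\sigma/\beta_G,1]$.

If $\zeta=0$, then $\mu=d_i/c_i\in\,]-1,1]$ for some $i$. Otherwise $\mu$ is a root of
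$$p(t)=(c_1t-d_1)(c_2t-d_2)+s((1+\theta)t-\theta),\qquad0<s\le\tau\sigma\|L\|^2 .$$
By (7), $p(1)>0$, $p(-1)>0$ and $p(0)<c_1c_2$. Both roots of this real quadratic therefore lie in the open unit disc.

Finally, suppose $\boldsymbol M_Eg=g$ and $\boldsymbol M_Ef=f+g$. Then $f,g\in E$ and $\boldsymbol Sf+\boldsymbol Cg\perp E$. Since $\boldsymbol S^*g\perp E$, we obtain $\langle\boldsymbol Cg,g\rangle=0$, and so $g=0$. ∎

*Proof of Lemma II.3.* Under (4), $K$ is a subspace and $\hat h=0$ works.

Now let $R,J$ be standard. Let $\hat z=(\hat x,\hat v)$ be a non-degenerate saddle point, with subgradients $\hat u,\hat w$ as in (4). The segment $[z^\star,\hat z]$ is fixed by $\mathcal F$, so $\hat h=\hat z-z^\star\in\mathcal Z$.

Monotonicity of the subdifferentials and cocoercivity of the gradients imply that $\nabla F$ and $\nabla G^*$ are constant over saddle points. Hence $-\boldsymbol S\hat h=(\hat u-u^\star,\hat w-w^\star)$. As $(x^\star,\hat v)$ is a saddle point, $\hat u\in\partial R(x^\star)$. It follows that
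$$\Phi_R=N_{\partial R(x^\star)}(u^\star)\cap N_{\partial R(x^\star)}(\hat u).$$
This is a face of $N_{\partial R(x^\star)}(\hat u)$ containing $\hat h_R$. By Lemma II.2.3(c), $\hat h_R$ lies in the relative interior of that cone. Thus the face is the whole cone, and $\hat h_R\in\operatorname{ri}\Phi_R$. The dual block is identical. ∎

### C. Proof of Theorem III.1

Let $U$ be the shift of sequences, $(Uf)_k=f_{k+1}$.

**Lemma A.2.** *Let $s_k>0$ satisfy $s_{k+1}=O(s_k)$ and $\limsup s_k^{1/k}=\varrho>0$. There is a positive linear functional $\mathbb E$ on the real sequences $f_k=O(s_k)$ such that*
$$\mathbb Es=1,\qquad\mathbb E(Uf)=\varrho\,\mathbb Ef,\qquad\mathbb Ef=0\ \text{ whenever }f_k=o(s_k).$$

*Proof.* For $j\ge1$, choose $m_j\ge j^2$ with $\varrho^{-m_j}s_{m_j}\ge\exp(-m_j/(2j))$. Set
$$a_{jk}=N_j^{-1}\varrho^{-k}\exp(-|k-m_j|/j),$$
where $N_j$ is chosen so that $\sum_ka_{jk}s_k=1$. The number $N_j$ is finite and at least $\exp(-m_j/(2j))$. Consequently, $a_{jk}\to0$ as $j\to\infty$ for each fixed $k$. Also, $a_{j,k-1}/a_{jk}=\varrho\exp(\pm1/j)$.

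Define $\mathbb Ef$ as the limit of the bounded sequence $(\sum_ka_{jk}f_k)_j$ along a fixed free ultrafilter. The normalization, the ratio identity and the vanishing of the weights give the three properties, in that order. ∎

We apply $\mathbb E$ coordinatewise to vector sequences. Positivity has two consequences. A sequence in a closed convex cone has its mean in that cone. Also, if $f\ge0$ and $\mathbb Ef=0$, then $\liminf f_k/s_k=0$.

*Part 1).* Put $e_k=z_k-z^\star$, and allow $\varrho\in\,]0,1]$ for later use. Since $\mathcal F$ is Lipschitz, Lemma A.2 applies to $s_k=\|e_k\|$. Let
$$y_k=\mathcal F'(e_k)\in K,\qquad\nu_k=\boldsymbol De_k-\boldsymbol Cy_k\in K^\circ,\qquad h=\mathbb Ee .$$
By (6), $e_{k+1}-y_k=o(s_k)$. Therefore
$$\mathbb Ey=\varrho h\in K,\qquad\mathbb E\nu=(\boldsymbol D-\varrho\boldsymbol C)h\in K^\circ.\tag{15}$$
If $h\ne0$ and $\varrho<1$, then $\varrho$ is a cone eigenvalue.

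Suppose that $h=0$. Choose $a\in\operatorname{ri}K^\circ$. Since $\operatorname{span}K^\circ=T^\perp$, there is $c>0$ such that $\operatorname{dist}(y,T)\le-c\langle a,y\rangle$ for all $y\in K$. Thus $\mathbb E\operatorname{dist}(y_k,T)=0$. Exchanging $K$ and $K^\circ$ gives $\mathbb E\operatorname{dist}(\nu_k,K^\perp)=0$.

We have $P_E\boldsymbol C(y_k-\boldsymbol M_Ee_k)=-P_E\nu_k$. The map $P_E\boldsymbol C$ is invertible on $E$, being block triangular with positive definite diagonal blocks. As $E$ is admissible,
$$\|y_k-\boldsymbol M_Ee_k\|=O\big(\operatorname{dist}(y_k,T)+\operatorname{dist}(\nu_k,K^\perp)\big).$$

Consider the seminorm $[f]=\mathbb E\|f_k\|$ on complex vector sequences that are $O(s_k)$. We have shown that $[Ue-\boldsymbol M_Ee]=0$. Moreover, $U$ commutes with $\boldsymbol M_E$ and $[Uf]=\varrho[f]$. For every polynomial $p$ and every $\mu\in\mathbb C$, it follows that
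$$[p(U)e-p(\boldsymbol M_E)e]=0,\qquad[(U-\mu)f]\ge\big|\varrho-|\mu|\big|\,[f].\tag{16}$$
Take for $p$ the characteristic polynomial $\prod_i(t-\mu_i)$ of $\boldsymbol M_E$. Since $[e]=1$,
$$0=[p(U)e]\ge\prod_i\big|\varrho-|\mu_i|\big| .$$
Hence $\varrho=|\mu_i|$ for some $i$.

*Part 2).* Suppose that there are cone eigenvalues $\lambda_j\to1$, with unit vectors $h_j\to h$ as in (8). For every $g\in\mathcal Z$, (14) gives
$$(1-\lambda_j)\langle\boldsymbol Ch_j,g\rangle=\langle(\boldsymbol D-\lambda_j\boldsymbol C)h_j,g\rangle+\langle h_j,\boldsymbol S^*g\rangle\le0 .$$
Thus $\langle\boldsymbol Ch,g\rangle\le0$. Passing to the limit in (8) and using Lemma A.1.2 shows that $h\in\mathcal Z$. Taking $g=h$ contradicts (14). So $r<1$, and the remaining claim follows from part 1).

*Part 3)(a).* For large $k$ we have $e_{k+1}=y_k$ and $e_k\in K$. Hence, for $g\in\mathcal Z$,
$$\langle\boldsymbol C(e_k-e_{k+1}),g\rangle=\langle\nu_k,g\rangle+\langle e_k,\boldsymbol S^*g\rangle\le0 .$$
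Since $e_k\to0$, this implies
$$\langle\boldsymbol Ce_k,g\rangle\le0\quad\text{for all large }k.\tag{17}$$

Suppose that $\varrho=1$. By (15) and Lemma A.1.2, $h=\mathbb Ee$ belongs to $\mathcal Z$. Averaging (17) with $g=h$ and using (14) gives $h=0$. In particular, (16) holds.

By Lemma A.1.3, $\boldsymbol M_E$ is annihilated by a polynomial $(t-1)p_0(t)$, where all roots of $p_0$ lie in the open unit disc. Thus (16) gives $[Ue-e]=0$.

Choose finitely many $g_i\in\mathcal Z$ spanning $\operatorname{span}\mathcal Z$. By (17) and $h=0$, the non-negative sequence
$$\|\mathcal F'(e_k)-e_k\|+\sum_i|\langle\boldsymbol Ce_k,g_i\rangle|$$
has mean zero. Some cluster point $g$ of $e_k/\|e_k\|$ therefore satisfies $g\in\mathcal Z$ and $\boldsymbol Cg\perp\mathcal Z$. This contradicts (14).

*Part 3)(b).* We use the usual Fejér argument. Under (5), $\mathcal F$ is averaged for the inner product defined by
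$$\boldsymbol V=\begin{bmatrix}\mathrm{Id}/\tau&-L^*\\-L&\mathrm{Id}/\sigma\end{bmatrix}\succ0;$$
see [2, Lemma 2.5 and Section 3.1]. Thus there is $c>0$ such that, for every saddle point $z$,
$$\|z_{k+1}-z\|_{\boldsymbol V}^2\le\|z_k-z\|_{\boldsymbol V}^2-c\|z_{k+1}-z_k\|_{\boldsymbol V}^2.\tag{18}$$
It follows that $\|z^\star-z\|_{\boldsymbol V}\le\|z_k-z\|_{\boldsymbol V}$, or equivalently $2\langle e_k,z-z^\star\rangle_{\boldsymbol V}\le\|e_k\|_{\boldsymbol V}^2$.

We may assume that $e_k\ne0$ for all $k$. Every cluster point of $e_k/\|e_k\|$ then has non-positive $\boldsymbol V$-product with every vector of $\mathcal T_{\mathcal X\times\mathcal V}(z^\star)$. It therefore cannot belong to $\mathcal Z$. By (6), $\liminf\|e_{k+1}-e_k\|/\|e_k\|>0$. Now (18) with $z=z^\star$ gives $\varrho<1$, and part 2) applies. ∎

### D. Proof of Theorem III.2

*Part 1).* We construct $\hat r\in[0,1[$, either zero or a signed eigenvalue, with the following property:

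**(★)** For $\lambda\in\,]\hat r,1[$, no $h\ne0$ satisfies (10) together with $\langle h_R,\nu_R\rangle\le0$ and $\langle h_J,\nu_J\rangle\le0$.

Cone eigenvectors and signed eigenvectors satisfy all these conditions, so (★) proves part 1).

*Step 1: rescaling.* Let $\lambda_1$ be the largest eigenvalue of $\boldsymbol M_{\hat E}$ in $]0,1[$, or $0$ if there is none. If positive, it is a signed eigenvalue, with $\Psi=\Phi$.

For $\lambda\in\,]\lambda_1,1[$, put $\kappa=(1+\theta)\lambda-\theta$ and
$$A_\lambda=A+\lambda H_R-\tfrac{1-\lambda}\tau\mathrm{Id},\qquad B_\lambda=B+\lambda H_J-\tfrac{1-\lambda}\sigma\mathrm{Id}.$$
We compare the matrices
$$\lambda\boldsymbol C-\boldsymbol D=\begin{bmatrix}A_\lambda&L^*\\-\kappa L&B_\lambda\end{bmatrix},\qquad\boldsymbol S_\lambda=\begin{bmatrix}A_\lambda&\sqrt{|\kappa|}\,L^*\\-\operatorname{sign}(\kappa)\sqrt{|\kappa|}\,L&B_\lambda\end{bmatrix}.$$
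Their compressions to $\hat E$ have the same non-zero determinant.

We may use $\nu=-\boldsymbol S_\lambda h$ both in (★) and in the definition of a signed eigenvalue. For $\kappa\ne0$, this amounts to dividing $h_J$ and $\nu_J$ by $\sqrt{|\kappa|}$, which preserves all the product cones involved.

For $\kappa=0$, a vector for the original matrix gives one for $\boldsymbol S_\lambda$: take $(0,h_J)$ if $h_J\ne0$, and $h$ otherwise. Conversely, take $(h_R,0)$ if $h_R\ne0$. If $h_R=0$, replace it by the unique element of $\hat E_R$ with $A_\lambda h_R+L^*h_J\perp\hat E_R$, and take $\Psi_R=\Phi_R$.

Write $P=P_{\hat E}$ and $Q=\mathrm{Id}-P$. With $\nu=-\boldsymbol S_\lambda h$, set
$$W=Qh+P\nu,\qquad Y=Ph+Q\nu .$$
The map $h\mapsto W$ is invertible, so $Y=\Gamma_\lambda W$ for a matrix $\Gamma_\lambda$ depending continuously on $\lambda$. Condition (10) says that $W$ belongs to the closed cone $\mathcal W=QK+PK^\circ$. Finally, define
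$$q_\lambda(W)=\langle\Gamma_\lambda W,W\rangle=\langle h,\nu\rangle .$$

*Step 2: $q_\lambda>0$ on $\mathcal W\setminus\{0\}$ for $\lambda$ close to $1$.* Put $\varepsilon=1-\lambda$ and $\hat\nu=-\boldsymbol S\hat h$. Take $W\in\mathcal W$ with $\|h\|=1$. Since $\boldsymbol S_\lambda=\boldsymbol S+O(\varepsilon)$, (14) gives
$$\langle W,\hat h+\hat\nu\rangle=\langle\nu,\hat h\rangle+\langle h,\hat\nu\rangle=O(\varepsilon).$$
The linear form on the left is negative on $\mathcal W\setminus\{0\}$, because $\hat\nu$ exposes $\Phi$ and $\hat h\in\operatorname{ri}\Phi$. As $\mathcal W$ is closed, $W=O(\varepsilon)$ uniformly.

Thus $Qh$ and $P\boldsymbol SPh$ are $O(\varepsilon)$. Consequently, $h$ lies within $O(\varepsilon)$ of the subspace $\{g\in\hat E:P\boldsymbol Sg=0\}$. The symmetric part of $\boldsymbol S$ annihilates this subspace, so $\langle\boldsymbol Sh,h\rangle=O(\varepsilon^2)$. For small $\varepsilon$ we have $\kappa>0$, and hence
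$$q_\lambda(W)=-\langle A_\lambda h_R,h_R\rangle-\langle B_\lambda h_J,h_J\rangle\ge\varepsilon\min\{\tfrac1\tau,\tfrac1\sigma\}-O(\varepsilon^2)>0 .$$

*Step 3: positivity is first lost at a signed eigenvalue.* If positivity holds throughout $]\lambda_1,1[$, set $\hat r=\lambda_1$. Otherwise, let $\hat r$ be the largest value at which it fails. This value exists by Step 2 and continuity. In both cases (★) holds.

In the second case, fix $\lambda=\hat r$. Then $q_\lambda\ge0$ on $\mathcal W$, and $q_\lambda(W)=0$ for some $W\in\mathcal W\setminus\{0\}$.

Let $\Sigma=\operatorname{diag}(\mathrm{Id},-\mathrm{Id})$ if $\kappa>0$, and $\Sigma=\mathrm{Id}$ otherwise. The matrix $\Sigma\boldsymbol S_\lambda$ is symmetric. Consider the symmetric involution $\Theta=\Sigma(P-Q)$. For any two vectors $h_1,h_2$, with their associated $\nu_i,W_i,Y_i$,
$$\langle\Theta Y_1,W_2\rangle-\langle\Theta Y_2,W_1\rangle=\langle\Sigma h_1,\nu_2\rangle-\langle\Sigma h_2,\nu_1\rangle=0 .$$
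Thus $\Theta\Gamma_\lambda$ is symmetric.

Decompose $W=W_++W_-$ along the eigenspaces of $\Theta$. Both terms lie in $\mathcal W$, since this cone is a product over $\hat E_R,\hat E_R^\perp,\hat E_J,\hat E_J^\perp$. The symmetry of $\Theta\Gamma_\lambda$ cancels the cross terms:
$$q_\lambda(W)=q_\lambda(W_+)+q_\lambda(W_-).$$
We may therefore assume that $W$ lies in one eigenspace $X$ of $\Theta$.

The compression of $\Gamma_\lambda$ to $X$ is symmetric, and $W$ minimizes $q_\lambda$ over $\mathcal W\cap X$. First-order optimality yields
$$\langle Y,W'\rangle\ge0\quad(W'\in\mathcal W\cap X),\qquad\langle Y,W\rangle=0.\tag{19}$$
Taking for $W'$ each block of $W$ shows that $\langle h_b,\nu_b\rangle=0$ for $b=R,J$. For each block there are two cases.

- *$X_b=\hat E_b$.* Then $h_b\in\hat E_b$, and (19) gives $-h_b\in K_b\cap\hat E_b=\Phi_b$. Let $\Psi_b\subseteq\Phi_b$ be the face with $-h_b$ in its relative interior. Write $\nu_b=a+f$, where $a\in K_b^\circ$ and $f\perp\hat E_b$. Since $\langle a,h_b\rangle=0$, we have $a\perp\Psi_b$. Hence $\nu_b\perp\Psi_b$.
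- *$X_b=\hat E_b^\perp$.* Then $\nu_b\perp\hat E_b$, and (19) gives $-\nu_b\in K_b^\circ$. Let $\Psi_b=K_b\cap\nu_b^\perp$, a face containing $\Phi_b$. Write $h_b=a+f$, where $a\in K_b$ and $f\in\hat E_b$. Since $\langle a,\nu_b\rangle=0$, we have $a\in\Psi_b$. Hence $h_b\in\operatorname{span}\Psi_b$.

We have found a comparable face $\Psi$ with $h\in\operatorname{span}\Psi$ and $\nu\perp\Psi$. Thus $\hat r$ is a signed eigenvalue.

*Part 2): upper bound.* The remainder in (6) vanishes locally. The saddle points near $z^\star$ are therefore the points $z^\star+g$ with $g\in\mathcal Z$ small. At such a point, $\boldsymbol C$ and $\boldsymbol D$ are unchanged. By the graph identity in the proof of Lemma II.2.2, the cone and its polar become
$$K_g=(K+\mathbb Rg)\cap(\boldsymbol Sg)^\perp,\qquad K_g^\circ=(K^\circ\cap g^\perp)+\mathbb R\boldsymbol Sg .$$
Lemma A.1.2 gives $g\in\Phi$ and $\boldsymbol Sg\perp\Phi$. Hence
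$$\Phi\subseteq K_g\subseteq K+\hat E,\qquad K_g^\circ\subseteq K^\circ+\hat E^\perp .$$
By (★), all cone eigenvalues at $z^\star+g$ are at most $\hat r$.

The largest subspace in $K_g$ is spanned by the smallest face of $K$ containing $g$, so it lies in $\hat E$. Thus $\hat E$ is admissible at $z^\star+g$. Condition (SC) holds there by Lemma II.3, and Theorem III.1.3(a) gives (12).

*Part 2): attainment.* Suppose that $\hat r>0$. Let $h,\nu,\Psi$ correspond to this signed eigenvalue for the original pencil, and choose $g$ as in (11). We claim that, for all small $t\ge0$,
$$g+th\in\Psi,\qquad-\boldsymbol Sg+t\nu\in\Psi'.\tag{20}$$
Recall that $\operatorname{span}\Psi'=\Psi^\perp$ for every face of a polyhedral cone.

If $\Psi_b\subseteq\Phi_b$, then $g_b\in\operatorname{ri}\Psi_b$, which gives the first inclusion. The second follows from $(-\boldsymbol Sg)_b\in\operatorname{ri}\Phi_b'$, $\nu_b\in K_b^\circ+\operatorname{span}\Phi_b'$ and $\nu_b\perp\Psi_b$.

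If $\Psi_b\supseteq\Phi_b$, then $(-\boldsymbol Sg)_b\in\operatorname{ri}\Psi_b'$, which gives the second inclusion. The first follows from $g_b\in\operatorname{ri}\Phi_b$ and $h_b\in(K_b+\hat E_b)\cap\operatorname{span}\Psi_b$.

By (6) and (20), $\mathcal F'(g+th)=g+\hat rth$. So, for small $\varepsilon,t>0$,
$$z_k=z^\star+\varepsilon(g+t\hat r^kh)$$
is a PD sequence with rate $\hat r$.

Finally, apply (11) with $\Psi=\Phi$. For the resulting $g$, we have $\mathcal F'(g+e)=g+\boldsymbol M_{\hat E}e$ for all small $e$. If $\rho_{\hat E}>0$, take $e\ne0$ to be the real or imaginary part of a sufficiently small eigenvector whose eigenvalue has modulus $\rho_{\hat E}$. Then $z^\star+\varepsilon(g+\boldsymbol M_{\hat E}^ke)$ is a PD sequence with rate $\rho_{\hat E}$. If $\hat\rho=0$, the constant sequence attains the bound. ∎

### E. Proof of Corollary III.3

In cases 1) and 2), Lemma II.3 gives (SC). The cones in (10) are closed: they are subspaces in case 1), and case 2) was discussed after Theorem III.2. By Theorem III.1.3(b), it remains to show that every $g\in\mathcal Z$ is tangent to $\mathcal X\times\mathcal V$ at $z^\star$.

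Lemmas A.1 and II.2.3(a) give $Ag_R=0$, $Bg_J=0$ and
$$\begin{aligned}g_R&\in\mathcal T_{\partial R^*(u^\star)}(x^\star),&\qquad Lg_R&\in\mathcal T_{\partial J^*(v^\star)}(w^\star),\\ g_J&\in\mathcal T_{\partial J(w^\star)}(v^\star),&\qquad-L^*g_J&\in\mathcal T_{\partial R(x^\star)}(u^\star).\end{aligned}\tag{21}$$

1) By (4) and Lemma II.2.3(b), all four base points in (21) are relative interior points. Since $F,G^*$ are quadratic, $(x^\star+tg_R,v^\star)$ and $(x^\star,v^\star+tg_J)$ are saddle points for small $t$. Hence so is $z^\star+tg$.

2) Let $(x^\star,\hat v)$ be non-degenerate, with primal subgradient $\hat u$. Then $\hat u\in\operatorname{ri}\partial R(x^\star)$ and $\hat v\in\operatorname{ri}\partial J(w^\star)$, where $w^\star=Lx^\star$.

Monotonicity of $\partial J$ gives $\mathcal T_{\partial J^*(v^\star)}(w^\star)\subseteq N_{\partial J(w^\star)}(v^\star)$. Both terms in the identity
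$$\langle g_R,\hat u-u^\star\rangle+\langle Lg_R,\hat v-v^\star\rangle=0$$
are therefore non-positive, and hence zero. As $\hat u,\hat v$ are relative interior points, $g_R\in T^R_{x^\star}$ and $Lg_R\in T^J_{Lx^\star}$. By (13), $g_R=0$.

For $t>0$, put $d_t=g_J+t(\hat v-v^\star)$. The vectors $d_t$ and $-L^*d_t$ lie in the relative interiors of the two cones in the second line of (21). They are thus feasible directions for the corresponding sets, so $v^\star+\varepsilon d_t\in\mathcal V$ for small $\varepsilon>0$. Letting $t\to0$ gives $g_J\in\mathcal T_{\mathcal V}(v^\star)$.

3) For a proper convex function $f$ and almost every $b$, any minimizer $x$ of $f-\langle b,\cdot\rangle$ satisfies $b\in\operatorname{ri}\partial f(x)$ [21]. Applying this to $f=R+J\circ L+\frac12\|\cdot\|^2$ gives
$$b-x^\star\in\operatorname{ri}\partial R(x^\star)+L^*\operatorname{ri}\partial J(Lx^\star).$$
By Lemma II.2.3(b), a non-degenerate saddle point exists. The primal solution is unique and $A=\mathrm{Id}$, so case 2) applies. ∎

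## References

[1] J. Liang, J. M. Fadili, and G. Peyré. Local linear convergence of Primal–Dual splitting methods for low complexity regularization. Extended abstract.

[2] J. Liang, J. Fadili, and G. Peyré. Local linear convergence analysis of Primal–Dual splitting methods. *Optimization*, 67(6), 2018. Numbering as in arXiv:1705.01926.

[3] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40(1):120–145, 2011.

[4] L. Condat. A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *Journal of Optimization Theory and Applications*, 158:460–479, 2013.

[5] B. C. Vũ. A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Advances in Computational Mathematics*, 38:667–681, 2013.

[6] A. S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM Journal on Optimization*, 13(3):702–725, 2003.

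[7] P. Latafat, N. M. Freris, and P. Patrinos. A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. *IEEE Transactions on Automatic Control*, 64(10), 2019.

[8] L. Ding, H. Lu, and J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054.

[9] X. Jiang. Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035.

[10] J. Fadili, J. Malick, and G. Peyré. Sensitivity analysis for mirror-stratifiable convex functions. *SIAM Journal on Optimization*, 28(4), 2018.

[11] H. Lu and J. Yang. On the geometry and refined rate of primal-dual hybrid gradient for linear programming. arXiv:2307.03664.

[12] M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.

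[13] On finite identification in PDHG for linear programming. arXiv:2612.41255.

[14] S. Kang and H. Yang. Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming. arXiv:2602.20103.

[15] R. Obaya and M. Pituk. A variant of the Krein–Rutman theorem for Poincaré difference equations. *Journal of Difference Equations and Applications*, 18, 2012.

[16] S. J. Patterson. The limit set of a Fuchsian group. *Acta Mathematica*, 136:241–273, 1976.

[17] W. Kaplan. A test for copositive matrices. *Linear Algebra and its Applications*, 313:203–206, 2000.

[18] W. L. Hare and A. S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *Journal of Convex Analysis*, 11(2):251–266, 2004.

[19] C. Ding, D. Sun, J. Sun, and K.-C. Toh. Spectral operators of matrices. arXiv:1401.2269.

[20] Y. Cui and D. Sun. A complete characterization on the robust isolated calmness of the nuclear norm regularized convex optimization problems. arXiv:1702.05914.

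[21] D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. *Proceedings of the American Mathematical Society*, 139(7):2519–2527, 2011.
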